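# Spurious Factors Can Be Discarded: A Bézout Test for Lazard Projection in Real Quantifier Elimination

Claude

*Autonomous unpublished manuscript*

**Abstract.** Cylindrical Algebraic Decomposition (CAD) eliminates variables by iterated resultants and discriminants, whose degrees can grow doubly exponentially. Davenport, England, McCallum and Uncu noted that an irreducible factor of a double resultant is spurious if its degree exceeds the Bézout bound. They called for a theory that also covers discriminants and non-generic input.

We give such a theory for Real Quantifier Elimination (QE) by Lazard's method. Take any prenex formula whose polynomials have rational coefficients and total degree at most $d\ge2$. Once quantifier blocks of lengths $k_1,\dots,k_\omega$ have been projected out, every irreducible projection factor of degree above $(2d)^K$, where $K=\prod(k_i+1)$, may be discarded. It is needed neither for further projection nor for lifting. We assume no equational constraints, genericity or well-orientedness. With an additional divisibility test, the number of sample points needed to decide a sentence is singly exponential for a fixed number of alternations.

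Discarding applies only while quantified variables are eliminated, and the output is a truth-invariant CAD of the space of free variables.

## 1. Introduction

This paper concerns the projection phase of CAD when it is used for Real QE. We identify a canonical set of *genuine* projection factors and prove three facts about them. They can be computed without the other factors, they suffice for lifting, and their degrees obey a Bézout bound. A comparison of degrees is therefore a safe way to prune the projection.

### 1.1. Cylindrical algebraic decomposition and degree growth

CAD [7] projects a set of polynomials one variable at a time, and then builds sample points one coordinate at a time. Each projection may square the degree, so $k$ projections can lead from degree $d$ to degree $d^{2^k}$. This happens even when all $k$ variables carry the same quantifier.

Such growth is unavoidable when the quantifiers alternate often [10]. Critical point methods [2, 26] show that it is avoidable otherwise, but they eliminate a whole block at once by quite different means. We show that it can be avoided within the usual scheme of univariate resultants and root isolation.

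### 1.2. Prior work on spurious factors

The factorisation of generic double resultants and discriminants is described in [5, 19, 21]. Davenport, England, McCallum and Uncu [9] call a factor of $\operatorname{res}_y(\operatorname{res}_z(f,g),\operatorname{res}_z(f,h))$ *genuine* if it comes from common zeros of $f,g,h$, and *spurious* otherwise. They suggest recognising spurious factors by their degree [9, §4.7].

Their optimisation needs equational constraints, and even then the spurious factors must stay in the projection set [9, §4.5]. Discriminants leave the overall degree growth uncontrolled [9, §4.6]. In [9, §7.1] they ask for a treatment of all iterations of resultants and discriminants, in both generic and non-generic cases.

Other reductions also depend on the shape of the input. Those in [8, 12, 22] use equational constraints satisfying further hypotheses. Open weak CAD [15] removes factors by taking greatest common divisors over several variable orders, but concerns open sets; a similar device is used for Feynman integrals in [4]. The recent theory of Michel, Brown and Mathonet [24] strengthens the delineability theorems for a single projection step. We give up delineability inside quantifier blocks, and so need a different kind of lifting theorem.

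The closest antecedents of our proof lie outside CAD. Esterov [13] introduced the Euler discriminant of a family of varieties. Matsubara-Heo [20] proved, using $D$-modules, that for suitable families of very affine varieties its locus has pure codimension one. He also related it to the likelihood equations studied by Huh [16]. Our Theorem 4.2 is a purity statement of the same kind and uses the same equations, although we prove it directly.

### 1.3. Plan and contributions

Section 2 fixes notation and recalls Lazard's method and multivariate discriminants. Section 3 describes the pruned procedure and states our main result, Theorem 3.1: the procedure is correct for every prenex formula with rational coefficients.

The proof occupies the next three sections. In Section 4 we ask when a motion of the parameters can be extended to the other variables with bounded logarithmic derivatives of the input. In Section 5 we use this to define genuine factors. We show that they descend from genuine factors (Theorem 5.3) and that they control truth values (Theorem 5.4). In Section 6 we bound their degrees, finish the proof and count sample points.

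Our complexity statements concern degrees and numbers of sample points. We do not claim to improve the running times of [2, 26], and we report no implementation.

## 2. Projection and Discriminants

### 2.1. Notation

Let $F\subset\mathbb Q[x_1,\dots,x_n]$ consist of $m\geq 1$ nonzero polynomials of degree at most $d$, where $d\ge2$. Degree always means total degree. Irreducible factors are taken over $\mathbb Q$ and up to constant multiples. We consider

$$\Phi=(Q_{\ell+1}x_{\ell+1})\cdots(Q_nx_n)\,\phi(x_1,\dots,x_n), \tag{2.1}$$

where $Q_i\in\{\exists,\forall\}$ and $\phi$ is any Boolean combination of sign conditions on $F$.

For a *level* $j$ with $\ell\le j\le n$, put $\Phi_j=(Q_{j+1}x_{j+1})\cdots(Q_nx_n)\phi$. Its *blocks* are the maximal runs of equal quantifiers, so the first may be only the tail of a block of $\Phi$. If their lengths are $k_1,\dots,k_\omega$, put

$$K_j=(k_1+1)\cdots(k_\omega+1),\qquad K_n=1.$$

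For a single block, $K_j=n-j+1$. Our Bézout bound is

$$B(K)=\max_{1\le t\le K}\binom{K-1}{t-1}d^{\,t}(d-1)^{K-t}. \tag{2.2}$$

By the binomial theorem, $d^K\le B(K)\le d(2d-1)^{K-1}<(2d)^K$.

### 2.2. Lazard's method

Let $A\subset\mathbb Q[x_1,\dots,x_{j+1}]$ be a finite set of irreducible polynomials. Its *Lazard projection* $\operatorname{PL}(A)$ [18] consists of the elements free of $x_{j+1}$, together with the irreducible factors of the leading coefficients, trailing coefficients, discriminants and pairwise resultants of the others, all with respect to $x_{j+1}$.

The *valuation* of a nonzero polynomial at a point is the lexicographically least exponent in its Taylor expansion there, with $x_1$ most significant.

The *Lazard evaluation* of a nonzero $g(x_1,\dots,x_{j+1})$ at $a\in\mathbb R^j$ is obtained as follows. For $i=1,\dots,j$ in turn, divide by the highest possible power of $x_i-a_i$ and then substitute $x_i=a_i$. The result is a nonzero polynomial in $x_{j+1}$. If it has no root in an interval $I$, then $g$ has constant valuation on $\{a\}\times I$.

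McCallum, Parusiński and Paunescu [23] proved that Lazard's method, applied to any finite set of nonzero polynomials, produces a CAD on whose cells they all have constant valuation.

### 2.3. Multivariate resultants and discriminants

**Proposition 2.1** ([3, 25]). *Let $1\le t\le N$ and $d\ge2$. There is an $SL_N$-invariant integer polynomial in the coefficients of $t$ forms of degree $d$ in $N$ variables, their discriminant, with the following properties.*

1. *It vanishes exactly when the forms have a nontrivial common complex zero at which their Jacobian has rank less than $t$.*
2. *It is homogeneous of degree $\binom Nt d^{t-1}(d-1)^{N-t}$ in the coefficients of each form.*

*For $t=N$ it is the multivariate resultant, and vanishes whenever there is a nontrivial common zero.*

Fix one of the $N$ variables, and weight each coefficient by the exponent of that variable in its monomial. Invariance under diagonal matrices shows that every term of the discriminant has weight

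$$\frac dN\cdot t\binom Nt d^{t-1}(d-1)^{N-t}=\binom{N-1}{t-1}d^{\,t}(d-1)^{N-t}. \tag{2.3}$$

## 3. Discarding Factors by Degree

### 3.1. The procedure

We change Lazard's method for QE in just one place.

1. **Projection.** Let $P_n$ be the set of irreducible factors of the elements of $F$. For $j=n-1,\dots,\max(\ell,1)$ put
$$P_j=\{g\in\operatorname{PL}(P_{j+1}):\deg g\le B(K_j)\}.$$
2. **Free variables.** Construct a CAD of $\mathbb R^\ell$ for $P_\ell$ by Lazard's method, with no further discarding. For $\ell=0$ this is a single point.
3. **Lifting.** For $a\in\mathbb R^j$, let $\Sigma(a)$ consist of the real roots of the Lazard evaluations of $P_{j+1}$ at $a$, and one point from each complementary interval. Let $T_n(a)$ be the truth value of $\phi(a)$. For $j<n$, let $T_j(a)$ be the disjunction (if $Q_{j+1}=\exists$) or conjunction (if $Q_{j+1}=\forall$) of the values $T_{j+1}(a,c)$, $c\in\Sigma(a)$.

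**Theorem 3.1.** *Let $\Phi$ be any formula of the form (2.1). Then $\Phi$ has constant truth value on each cell constructed in step 2, and that value is $T_\ell(a)$ for any point $a$ of the cell.*

The proof also allows step 1 to retain extra polynomials. In particular, the simpler threshold $(2d)^{K_j}$ is valid.

### 3.2. Worked examples

**Example.** In [9, §4.7], three quintics in $x,y,z$ have a double resultant with irreducible factors of degrees 89 and 378. For the prefixes $\exists y\exists z$ and $\forall y\forall z$ we have $K=3$ and $B(3)=\max(80,200,125)=200$. The factor of degree 378 may therefore be discarded for every Boolean combination of sign conditions on these quintics. So may every factor of degree above 200 of the iterated discriminants.

**Example.** In [9, §4.4], the variables $w,z,y$ are eliminated from four cubics. Polynomials of degree 81 appear after two projections. After three, the degree reaches 3894, or 1292 with the optimisation proposed there. If the three variables form one block, our successive thresholds are 9, 36 and 162. Only factors of degree at most 36 enter the third projection, and only factors of degree at most 162 leave it.

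### 3.3. Why is new theory needed?

There are two difficulties.

First, the retained polynomials need not be delineable. Their roots may cross above a zero of a discarded factor, so step 3 does not construct a CAD of $\mathbb R^n$, and the usual induction fails.

Second, a discarded factor takes its descendants with it. It is not enough to know that the boundaries that matter have small degree. We must also know that they can be reached through polynomials of small degree, however singular the input is.

We address both by replacing delineability with a differential inequality. If $|\frac{d}{d\tau}f|\le C|f|$ along a real path, then $f$ keeps its sign on that path, including the sign zero. We shall lift paths while preserving such inequalities. Integrating controlled vector fields is a classical technique in equisingularity theory; see for example [28].

## 4. Lifting Vector Fields

### 4.1. Families

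A *family* over an open set $\Omega\subset\mathbb C^j$ is a finite list $\mathcal F$ of polynomials in $y=(y_1,\dots,y_r)$, with coefficients holomorphic on $\Omega$, which includes $y_1,\dots,y_r$.

**Definition 4.1.** A pair $(x,w)\in\Omega\times\mathbb C^j$ is *$C$-liftable* for $\mathcal F$ if for every $y\in\mathbb C^r$ there is $v\in\mathbb C^r$ with

$$|df_{(x,y)}(w,v)|\le C\,|f(x,y)|\qquad\text{for all }f\in\mathcal F. \tag{4.1}$$

A holomorphic vector field $W$ is *liftable at $p$* if there is one constant $C$ such that $(x,W(x))$ is $C$-liftable for all $x$ near $p$.

The inequalities (4.1) include $|v_k|\le C|y_k|$. Hence, for fixed $C$, the set of $(x,w,y)$ for which they are solvable is closed. To prove that $W$ is liftable it therefore suffices to treat a dense set of points $(x,y)$.

**Example.** Let $\mathcal F=(y-x,\;y)$ and $W=\partial_x$. We need $|v-1|\le C|y-x|$ and $|v|\le C|y|$. This is solvable for all $y$ exactly when $C|x|\ge1$. So $\partial_x$ is liftable everywhere except at $0$, while $x\partial_x$ is liftable everywhere.

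This behaviour is general.

**Theorem 4.2.** *Let $\mathcal F$ be a family over $\Omega$, let $W$ be a holomorphic vector field on $\Omega$, and let $p\in\Omega$. There is a nonzero holomorphic germ $\Theta$ at $p$ such that:*

*(a) near $p$, the points at which $W$ is not liftable are exactly the zeros of $\Theta$;*

*(b) no irreducible factor $h$ of $\Theta$ divides $W(h)$.*

*If $\Omega=\mathbb C^j$, and $\mathcal F$ and $W$ have coefficients in $\mathbb Q[x]$, there is a nonzero $\Theta\in\mathbb Q[x]$ for which (a) holds on all of $\mathbb C^j$.*

**Corollary 4.3.** *Let $h$ be holomorphic near $p$, with $h(p)=0$, $dh_p\ne0$ and $W(h)=0$. If $W$ is liftable at every point near $p$ where $h\neq0$, then $W$ is liftable at $p$.*

*Proof.* By (a) and the Nullstellensatz for germs, the only possible irreducible factor of $\Theta$ is $h$. It is excluded by (b). ∎

### 4.2. Two facts about logarithmic derivatives

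**Proposition 4.4** ([27, Proposition 4]). *Let $L_0\subset L$ be fields of characteristic zero. Let $b_1,\dots,b_q\in L_0$ be linearly independent over $\mathbb Q$, and let $u_1,\dots,u_q\in L^*$. If $\sum_a b_a\,du_a/u_a=0$ in the space of differentials of $L$ over $L_0$, then every $u_a$ is algebraic over $L_0$.*

**Lemma 4.5.** *Let $\mathcal O\supset\mathbb Q$ be a discrete valuation ring. Let $D$ be a derivation of its fraction field which preserves $\mathcal O$ and its maximal ideal. If $u\ne0$ is algebraic over that field, then $Du/u$ is integral over $\mathcal O$.*

*Proof.* We must show that $Du/u$ lies in the valuation ring of each extension of the valuation. Since $D$ is continuous, we may assume $\mathcal O$ complete, with uniformiser $\pi$.

The residue characteristic is zero. So $u$ lies in an extension with valuation ring $\mathcal O'=\mathcal O[\theta,\varpi]$, where $\theta$ generates an unramified extension and $\varpi^N=\pi$. The minimal polynomial $g$ of $\theta$ has $g'(\theta)$ a unit, and differentiating $g(\theta)=0$ gives $D\theta\in\mathcal O'$. Also $D\varpi/\varpi=D\pi/(N\pi)\in\mathcal O$. Thus $D$ preserves $\mathcal O'$. As $u$ is a unit times a power of $\varpi$, we get $Du/u\in\mathcal O'$. ∎

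### 4.3. Proof of Theorem 4.2

Let $R$ be the ring of holomorphic germs at $p$, or $\mathbb Q[x]$ in the polynomial case. It is a unique factorisation domain on which $W$ acts as a derivation. Let $\mathbb K$ be its fraction field.

Members of $\mathcal F$ that are zero in $R[y]$ impose no condition, and we omit them. List the others as $f_1,\dots,f_\nu$, with $\nu=\mu+r$ and $f_{\mu+k}=y_k$. Write $Wf_i$ for the result of applying $W$ to the coefficients of $f_i$.

*Step 1: the dual problem.* Consider a point $(x,y)$ where no $f_i$ vanishes. Then (4.1), with $w=W(x)$, is solvable exactly when the vector $(Wf_i/f_i)_i$ is within distance $C$, in the maximum norm, of the span of the vectors $(\partial_{y_k}f_i/f_i)_i$. The annihilator of this span is given by

$$\sum_{i=1}^{\nu}s_i\,\frac{\partial_{y_k}f_i}{f_i}=0\qquad(k=1,\dots,r). \tag{4.2}$$

Here $s_1,\dots,s_\mu$ are free, and $s_{\mu+k}=-y_k\sum_{i\le\mu}s_i\,\partial_{y_k}f_i/f_i$. Put

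$$\xi=\sum_{i=1}^{\nu}s_i\,\frac{Wf_i}{f_i}.$$

By duality of norms, (4.1) is solvable if and only if

$$|\xi|\le C\|s\|_1\quad\text{for every solution $s$ of (4.2).} \tag{4.3}$$

We now regard all the $s_i$ and $\xi$ as elements of the field $L=\mathbb K(y,s_1,\dots,s_\mu)$, which has transcendence degree $\nu$ over $\mathbb K$.

*Step 2: independent parameters.* Choose a $\mathbb Z$-basis $b=(b_1,\dots,b_q)$ of the additive subgroup of $L$ generated by $s_1,\dots,s_\nu$. Write $s_i=\sum_a n_{ia}b_a$, where the integer matrix $(n_{ia})$ has rank $q$, and put $u_a=\prod_i f_i^{n_{ia}}$. By (4.2),

$$\sum_a b_a\,\frac{du_a}{u_a}=\sum_i s_i\,\frac{df_i}{f_i}=0$$

as a differential over $\mathbb K$, and hence over $\mathbb K(b)$. By Proposition 4.4, every $u_a$ is algebraic over $\mathbb K(b)$.

The field $L$ is generated over $\mathbb K(b)$ by the $f_i$. A nonzero $q\times q$ minor of $(n_{ia})$ shows that $q$ of the $f_i$ are algebraic over the field generated by the $u_a$ and the other $f_i$. So $L$ has transcendence degree at most $\nu-q$ over $\mathbb K(b)$. It follows that $b_1,\dots,b_q$ are algebraically independent over $\mathbb K$.

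*Step 3: the poles of $\xi$.* Let $D$ be any derivation of $L$ that agrees with $W$ on $\mathbb K$. Then $Df_i=Wf_i+\sum_k(Dy_k)\,\partial_{y_k}f_i$, so (4.2) gives

$$\xi=\sum_i s_i\,\frac{Df_i}{f_i}=\sum_a b_a\,\frac{Du_a}{u_a}. \tag{4.4}$$

Let $W_0$ be the extension of $W$ to $\mathbb K(b)$ with $W_0b_a=0$ for all $a$. Every derivation of $\mathbb K(b)$ extends to $L$, and the extension maps $\mathbb K(b)(u_1,\dots,u_q)$ to itself. Thus (4.4) shows that $\xi$ is algebraic over $\mathbb K(b)$. Let $M(T)$ be its monic minimal polynomial.

Let $h$ be a prime element of $R[b]$, and let $\mathcal O=R[b]_{(h)}$. In each of the following cases we can choose a derivation $D$ of $\mathbb K(b)$ which extends $W$ and preserves $\mathcal O$ and its maximal ideal.

- If $h\in R$ and $h$ divides $W(h)$, take $D=W_0$.
- If $h$ involves some $b_a$, take $D=W_0-\dfrac{W_0h}{\partial h/\partial b_a}\,\dfrac{\partial}{\partial b_a}$. The denominator is a unit of $\mathcal O$, and $Dh=0$.

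In both cases (4.4) and Lemma 4.5 show that $\xi$ is integral over $\mathcal O$, so $M\in\mathcal O[T]$.

The second case gives $M\in\mathbb K[b,T]$. Let $\Theta\in R$ be the least common denominator of its coefficients. The first case gives (b).

*Step 4: proof of (a).* In the analytic case we work on a small connected neighbourhood of $p$ on which all the data are defined. Coprime germs remain coprime at nearby points, so the zeros of $\Theta$ are exactly the points where some coefficient of $M$ is not holomorphic. In the polynomial case this holds on all of $\mathbb C^j$.

Suppose $\Theta(p')\ne0$. Each $b_a$ is an integer combination of the $s_i$. So for $x$ near $p'$ and $\|s\|_1\le1$, the number $\xi$ is a root of a monic polynomial whose coefficients are bounded independently of $y$. This gives (4.3) with a uniform constant on a dense set of points $(x,y)$. Hence $W$ is liftable at $p'$.

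For the converse we show that almost all roots of $M$ occur as values of $\xi$. Let $R_0\subset\mathbb K$ be the ring generated by the coefficients of the $f_i$, the $Wf_i$ and $M$. Consider the finitely generated extension of domains

$$R_0[b,T]/(M)\cong R_0[b,\xi]\ \subset\ R_0[y,s_1,\dots,s_\mu,1/(f_1\cdots f_\nu)].$$

By [1, Proposition 5.23], the smaller ring has a nonzero element $\rho$ such that every homomorphism from it to $\mathbb C$ not killing $\rho$ extends to the larger ring. As $\rho$ is integral over $R_0[b]$, we may replace it by a nonzero multiple lying in $R_0[b]$. So, for a dense set of numerical values $(x,b)$, every root of $M(x,b,T)$ is the value of $\xi$ at some point $(x,y,s)$ which has that value of $b$ and has all $f_i(x,y)\ne0$.

If $W$ is liftable at $p'$, then by (4.3) these roots are bounded for $x$ near $p'$ and $b$ in the unit polydisc. By continuity and Cauchy's estimates in $b$, the coefficients of $M$ in $\mathbb K$ are bounded near $p'$ wherever they are defined. Riemann's extension theorem makes them holomorphic at $p'$, so $\Theta(p')\ne0$. ∎

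## 5. Genuine Factors

### 5.1. Taking account of the quantifiers

We return to the formula (2.1), and define sets $\mathcal A_j(C)\subset\mathbb C^j\times\mathbb C^j$ by downward induction. At the top level,

$$\mathcal A_n(C)=\{(x,w):|df_x(w)|\le C|f(x)|\text{ for all }f\in F\}.$$

For $j<n$, let $k$ be the length of the first block of $\Phi_j$. Then $(x,w)\in\mathcal A_j(C)$ means

$$\forall z\in\mathbb C^k\ \exists v\in\mathbb C^k:\quad |v_i|\le C|z_i|\ \ (1\le i\le k),\quad((x,z),(w,v))\in\mathcal A_{j+k}(C). \tag{5.1}$$

So the velocity of a variable may depend on every variable of its own block, but not on later blocks.

By induction, $\mathcal A_j(C)$ is closed, increases with $C$, is stable under complex conjugation and contains every pair $(x,0)$. Moreover,

$$(x,w)\in\mathcal A_j(C),\ (x,w')\in\mathcal A_j(C')\ \Longrightarrow\ (x,\lambda w+\lambda'w')\in\mathcal A_j(|\lambda|C+|\lambda'|C'). \tag{5.2}$$

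We shall also use the following *one-step property*. If for every $z\in\mathbb C$ there is $v\in\mathbb C$ with $|v|\le C|z|$ and $((x,z),(w,v))\in\mathcal A_{j+1}(C)$, then $(x,w)\in\mathcal A_j(C)$. For $k=1$ this is (5.1). For $k>1$, choose the first velocity by hypothesis and the others by (5.1) at level $j+1$.

To apply Section 4 we replace the nested condition by a single family. We do this with fibre powers, a familiar tool for studying projections [14], and an argument of Helly type.

**Lemma 5.1.** *For each level $j$ there is a family $\mathcal F_j\subset\mathbb Q[x_1,\dots,x_j][y]$ in $K_j-1$ variables $y$ such that*

$$(x,w)\in\mathcal A_j(C)\ \Longrightarrow\ (x,w)\text{ is $C$-liftable for }\mathcal F_j\ \Longrightarrow\ (x,w)\in\mathcal A_j(K_jC).$$

*It consists of the variables $y$ and at most $mK_j$ further polynomials, each an element of $F$ with its variables renamed.*

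*Proof.* Take $\mathcal F_n=F$. For $j<n$, with $k$ and $z$ as in (5.1), let $\mathcal F_j$ consist of $z_1,\dots,z_k$ and $k+1$ copies of $\mathcal F_{j+k}$. The copies share $x$ and $z$, and each has its own remaining variables. The number of variables other than $x$ is $k+(k+1)(K_{j+k}-1)=K_j-1$. The count of polynomials and the first implication follow at once by induction.

For the second implication, let $(x,w)$ be $C$-liftable and fix $z$. For each $y\in\mathbb C^{K_{j+k}-1}$, let $Z_y$ be the set of $(\lambda,v)\in\mathbb C\times\mathbb C^k$ satisfying two conditions: $|v_i|\le C|z_i|$ for all $i$, and (4.1) is solvable for $\mathcal F_{j+k}$ at $((x,z),y)$ with base velocity $(\lambda w,v)$.

The set $Z_y$ is closed, convex and stable under multiplication by scalars of modulus at most 1. So it is the intersection of the sets $\{|\Lambda|\le1\}$ containing it, where $\Lambda$ is a complex linear form. Consider all the affine functions $\alpha(v)=\Lambda(1,v)$ that arise in this way, for all $y$. Because $\mathcal F_j$ contains $k+1$ copies, any $k+1$ of these functions have modulus at most 1 at some common point.

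Take finitely many of them. Choose $\alpha_1,\dots,\alpha_e$ among these, with $e\le k$, whose linear parts form a basis of the span of all their linear parts, with determinant of greatest modulus. By Cramer's rule, each function in the finite collection is

$$\alpha=\lambda_1\alpha_1+\dots+\lambda_e\alpha_e+\kappa,\qquad|\lambda_i|\le1,$$

with $\kappa$ constant. Evaluating at a point where $\alpha,\alpha_1,\dots,\alpha_e$ all have modulus at most 1 gives $|\kappa|\le k+1$. At a common zero of $\alpha_1,\dots,\alpha_e$, the whole finite collection therefore has modulus at most $k+1$.

Small nonzero multiples of the coordinates $v_i$ occur among the functions $\alpha$. By compactness, one $v$ satisfies $|\alpha(v)|\le k+1$ for all of them. Thus $(1,v)\in(k+1)Z_y$ for every $y$. In other words, $|v_i|\le(k+1)C|z_i|$, and $((x,z),(w,v))$ is $(k+1)C$-liftable for $\mathcal F_{j+k}$. Since $K_j=(k+1)K_{j+k}$, induction finishes the proof. ∎

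**Definition 5.2.** A point $p\in\mathbb C^j$ is *regular* if $\partial_{x_1},\dots,\partial_{x_j}$ are all liftable at $p$ for $\mathcal F_j$. By Theorem 4.2, the points that are not regular form the zero set of a nonzero polynomial in $\mathbb Q[x_1,\dots,x_j]$. Its irreducible factors are the *genuine factors* at level $j$, and we denote their set by $G_j$. Any other projection factor is *spurious*.

We borrow these two words from [9]. The sets $G_j$ depend only on $F$ and on the block lengths. By (5.2) and Lemma 5.1, all velocities in a bounded set are liftable near a regular point, with one constant.

### 5.2. Genuine factors descend from genuine factors

**Theorem 5.3.** *Every element of $G_n$ divides an element of $F$. For $\max(\ell,1)\le j<n$ we have $G_j\subset\operatorname{PL}(G_{j+1})$.*

*Proof.* A point of $\mathbb C^n$ at which no element of $F$ vanishes is regular, which gives the first statement.

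For the second, let $p\in\mathbb C^j$ be a point at which no element of $\operatorname{PL}(G_{j+1})$ vanishes. By the Nullstellensatz it suffices to show that $p$ is regular.

Write $z=x_{j+1}$. Over a small neighbourhood $U$ of $p$, the zero set of $z\prod_{g\in G_{j+1}}g$ is a disjoint union of graphs of bounded holomorphic functions $\theta_0=0,\theta_1,\dots,\theta_e$. Indeed, the leading coefficients keep the roots bounded, and the discriminants and resultants keep them simple and distinct. The trailing coefficients keep the roots of each $g\ne z$ away from $0$. Every point of $U\times\mathbb C$ off these graphs is regular.

Fix $i\le j$. For $c\in\mathbb P^1=\mathbb C\cup\{\infty\}$ put

$$W_c=\begin{cases}\partial_{x_i}+(\partial_{x_i}\theta_a)\,\partial_z&\text{if }c=\theta_a(p),\\ \partial_{x_i}&\text{otherwise.}\end{cases}$$

We claim that $(p,c)$ has a neighbourhood in $U\times\mathbb P^1$, and a constant $C$, such that at every finite point of that neighbourhood $W_c$ is $C$-liftable for $\mathcal F_{j+1}$ and $|W_c(z)|\le C|z|$.

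The last inequality holds because $W_c(z)=0$ unless $c$ is finite and nonzero. For liftability there are three cases.

- If $c$ is finite and differs from every $\theta_a(p)$, then $(p,c)$ is regular.
- If $c=\theta_a(p)$, apply Corollary 4.3 with $h=z-\theta_a(x)$.
- If $c=\infty$, put $\zeta=1/z$. Replace each member $f$ of $\mathcal F_{j+1}$, other than the variables $y$, by $\zeta^df(x,1/\zeta,y)$. This family is holomorphic near $(p,0)$. As $W_c(\zeta)=0$, the inequalities (4.1) for $W_c$ are unchanged where $\zeta\ne0$. Apply Corollary 4.3 with $h=\zeta$.

This proves the claim. Finitely many of these neighbourhoods cover $\{p\}\times\mathbb P^1$, and so cover $U'\times\mathbb P^1$ for some neighbourhood $U'$ of $p$. Let $w$ be the $i$th unit vector. Lemma 5.1 and the one-step property give a constant $C'$ with $(x,w)\in\mathcal A_j(C')$ for all $x\in U'$. By Lemma 5.1 again, $\partial_{x_i}$ is liftable at $p$. ∎

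### 5.3. A lifting theorem for quantified formulae

**Theorem 5.4.** *Let $\max(\ell,1)\le j\le n$, and let $S\subset\mathbb R^j$ be connected and semi-algebraic. Suppose that all elements of $G_j$ have constant valuation on $S$, or that all have constant order on $S$. Then $\Phi_j$ has constant truth value on $S$.*

Elements of $F$ are allowed to vanish identically over $S$. The solution sets over $S$ may be singular, unbounded and of any dimension.

*Proof.* Call a Lipschitz path $\gamma:[0,1]\to\mathbb R^j$ *tame* if, for some $C$, we have $(\gamma(\tau),\gamma'(\tau))\in\mathcal A_j(C)$ for almost all $\tau$.

*Step 1: $\Phi_j$ is constant along tame paths.* We use downward induction on $j$.

For $j=n$, each function $g=f\circ\gamma$ with $f\in F$ satisfies $|g'|\le C|g|$ almost everywhere. By Gronwall's inequality it vanishes everywhere or nowhere. So $\phi$ is constant along $\gamma$.

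Let $j<n$, with first block of length $k$. Set $\gamma'(\tau)=0$ on the exceptional null set. For $z\in\mathbb R^k$ put

$$V(\tau,z)=\{v\in\mathbb R^k:\ |v_i|\le C|z_i|\text{ for all }i,\ \ ((\gamma(\tau),z),(\gamma'(\tau),v))\in\mathcal A_{j+k}(C)\}.$$

This set is compact and convex. It is nonempty, because (5.1) provides a complex solution $v$, and conjugation and (5.2) show that $\operatorname{Re}v$ is also a solution. Since $\mathcal A_{j+k}(C)$ is closed, $V$ depends upper semicontinuously on $(\gamma(\tau),\gamma'(\tau),z)$.

We use the standard existence theorem for differential inclusions [11, Theorem 5.2]. It applies to any $V(\tau,z)$ with nonempty compact convex values which is measurable in $\tau$, upper semicontinuous in $z$, and of at most linear growth in $z$. It provides an absolutely continuous solution of $z'\in V(\tau,z)$ on $[0,1]$ with any prescribed $z(0)$.

Our $V$ satisfies these hypotheses. The solution is bounded, hence Lipschitz, so $(\gamma,z)$ is a tame path at level $j+k$. By induction $\Phi_{j+k}$ is constant along it. Thus every truth value taken by $\Phi_{j+k}(\gamma(0),\cdot)$ is also taken by $\Phi_{j+k}(\gamma(1),\cdot)$. Reversing $\gamma$ gives the converse. So $\Phi_j$ agrees at the two ends of $\gamma$, whichever quantifier the block carries. The same applies to every subpath.

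*Step 2: analytic arcs in $S$ are tame.* Let $\gamma:[0,1]\to S$ extend analytically to a neighbourhood of $[0,1]$, and fix $\tau_0\in[0,1]$. Let $H$ be the product of the elements of $G_j$. We choose a polynomial curve $\delta(\varepsilon)$, with $\delta(0)=0$, such that near $(0,\tau_0)\in\mathbb C^2$

$$H(\gamma(\tau)+\delta(\varepsilon))=\varepsilon^N E(\varepsilon,\tau),\qquad E\text{ holomorphic},\quad E(0,\tau_0)\ne0. \tag{5.3}$$

If $H$ has constant order $N$ on $S$, take $\delta(\varepsilon)=\varepsilon\eta$, where the Taylor form of degree $N$ of $H$ at $\gamma(\tau_0)$ does not vanish at $\eta$.

If $H$ has constant valuation $\beta$ on $S$, we use a monomial test curve as in [23]. Take $\delta_i(\varepsilon)=\varepsilon^{c_i}$ with $c_i=(1+\deg H)^{j-i}$, and $N=c\cdot\beta$. These weights order the exponents in the Taylor expansion of $H$ lexicographically.

In both cases the coefficient of each power of $\varepsilon$ below $\varepsilon^N$ vanishes for $\tau\in[0,1]$, and so vanishes identically. The coefficient of $\varepsilon^N$ is nonzero at $\tau_0$. This proves (5.3).

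Now consider the family of polynomials $f(\gamma(\tau)+\delta(\varepsilon),y)$, for $f\in\mathcal F_j$, over the $(\varepsilon,\tau)$-plane. By the chain rule, $\partial_\tau$ is $C$-liftable for it at $(\varepsilon,\tau)$ exactly when $(\gamma(\tau)+\delta(\varepsilon),\gamma'(\tau))$ is $C$-liftable for $\mathcal F_j$.

By (5.3), nearby points with $\varepsilon\ne0$ map to regular points, so $\partial_\tau$ is liftable there. Corollary 4.3, with $h=\varepsilon$, shows that it is liftable at $(0,\tau_0)$. Setting $\varepsilon=0$ and using Lemma 5.1, we obtain $C'$ with $(\gamma(\tau),\gamma'(\tau))\in\mathcal A_j(C')$ for all $\tau$ near $\tau_0$. Since $[0,1]$ is compact, $\gamma$ is tame.

*Step 3: conclusion.* Any two points of $S$ are joined by a continuous semi-algebraic path in $S$. After subdivision, and Puiseux reparametrisation at the finitely many non-analytic points, this path is a chain of arcs as in Step 2. By Step 1, $\Phi_j$ is constant along each of them. ∎

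## 6. Detecting Spurious Factors

### 6.1. The degrees of genuine factors

Fix a level $j$, and write $K=K_j$ and $r=K-1$. Let $f_1,\dots,f_\mu$ be the renamed elements of $F$ in $\mathcal F_j$, so that $\mu\le mK$.

Their multivariate discriminants may vanish identically. We therefore perturb them, as in Canny's generalised characteristic polynomial [6], using diagonal forms with Cauchy coefficients as in [17]. Put

$$\hat f_i=y_0^d\,f_i(x,y/y_0)+\varepsilon\sum_{k=0}^{r}\frac{y_k^d}{i+k}.$$

Let $I\subset\{1,\dots,\mu\}$ and $J\subset\{0,\dots,r\}$ satisfy $1\le|I|\le|J|$. Let $\Delta_{I,J}(x,\varepsilon)$ be the discriminant of the forms $\hat f_i$, $i\in I$, after setting $y_k=0$ for $k\notin J$.

This polynomial is nonzero. Every square submatrix of $(1/(i+k))$ is invertible. So a nontrivial common zero of $|I|$ of the diagonal forms has more than $|I|$ nonzero coordinates, and their Jacobian has rank $|I|$ there. Their discriminant is therefore nonzero, and it is the leading coefficient of $\Delta_{I,J}$ in $\varepsilon$.

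Let $\Delta^0_{I,J}\in\mathbb Q[x]$ be the lowest nonzero coefficient of $\Delta_{I,J}$ as a polynomial in $\varepsilon$.

**Theorem 6.1.** *Every element of $G_j$ divides some $\Delta^0_{I,J}$. Each $\Delta^0_{I,J}$ has degree at most $B(K_j)$, and the sum of their degrees is at most $(6md)^{K_j}$.*

*Proof.* Consider the family over the $(x,\varepsilon)$-space consisting of $y_1,\dots,y_r$ and the $\hat f_i$ with $y_0=1$. At $\varepsilon=0$ it is $\mathcal F_j$. Let $W$ be one of $\partial_{x_1},\dots,\partial_{x_j}$.

We first show that $W$ is liftable at any point $(x^*,\varepsilon^*)$ where no $\Delta_{I,J}$ vanishes. Let $\eta\in\mathbb P^r$. Let $J$ index its nonzero coordinates, and let $I$ index the forms $\hat f_i$ vanishing at $(x^*,\varepsilon^*,\eta)$. By Proposition 2.1 we have $|I|<|J|$, and the gradients of these forms with respect to the $y_k$, $k\in J$, are independent. By Euler's relation they remain independent in a standard affine chart containing $\eta$.

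In that chart, the functions $x_1,\dots,x_j$, $\varepsilon$, $\hat f_i$ for $i\in I$, and $y_k$ for $k\notin J$ form part of a local coordinate system. So $W$ has a local holomorphic lift which annihilates these $\hat f_i$ and $y_k$. Each member of the family is $\hat f_i/y_0^d$ or $y_k/y_0$. Locally it is a unit times a product of integer powers of the annihilated functions, so its logarithmic derivative along the lift is bounded. Compactness of $\mathbb P^r$ gives (4.1) with one constant on a dense set, as required.

Now let $p$ be a point where no $\Delta^0_{I,J}$ vanishes. Near $(p,0)$, every $\Delta_{I,J}$ is a unit times a power of $\varepsilon$. By Corollary 4.3 with $h=\varepsilon$, the field $W$ is liftable at $(p,0)$. Setting $\varepsilon=0$ shows that $p$ is regular. The first statement follows by the Nullstellensatz.

For the degrees, write $t=|I|$ and $N=|J|$. The coefficient in $\hat f_i$ of a monomial in which $y_0$ has exponent $a$ has degree at most $a$ in $x$. So $\Delta^0_{I,J}$ is constant if $0\notin J$. If $0\in J$, then (2.3) and $N\le K$ give

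$$\deg\Delta^0_{I,J}\le\binom{N-1}{t-1}d^{\,t}(d-1)^{N-t}\le B(K).$$

Finally, $\binom\mu t\le(mK)^t/t!\le\mathrm e^Km^t$. The sum of the degrees is therefore at most

$$\mathrm e^K\sum_{N=1}^{K}\binom{K-1}{N-1}\sum_{t=1}^N\binom{N-1}{t-1}(md)^t(d-1)^{N-t}=\mathrm e^K\,md\,(md+d)^{K-1}\le(6md)^K.\qquad∎$$

### 6.2. Proof of Theorem 3.1

We first show that $G_j\subset P_j$ at every level of step 1. For $j=n$ this is part of Theorem 5.3. If it holds at level $j+1$, the same theorem gives

$$G_j\subset\operatorname{PL}(G_{j+1})\subset\operatorname{PL}(P_{j+1}).$$

By Theorem 6.1, no element of $G_j$ is discarded.

Next let $\ell\le j<n$ and $a\in\mathbb R^j$. Let $I$ be one of the complementary intervals used to define $\Sigma(a)$. Every element of $G_{j+1}$ has constant valuation on $\{a\}\times I$. By Theorem 5.4, $\Phi_{j+1}(a,\cdot)$ is constant on $I$. Hence $x_{j+1}$ may be quantified over $\Sigma(a)$ in place of $\mathbb R$. Downward induction shows that $T_j(a)$ is the truth value of $\Phi_j(a)$ for every $a$.

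Finally, if $\ell\ge1$, the cells of step 2 are connected and semi-algebraic, and the elements of $G_\ell\subset P_\ell$ have constant valuation on them [23]. By Theorem 5.4, $\Phi$ is constant on each cell. ∎

### 6.3. Impact on degree growth

The proof used only that $P_j$ contains $G_j$. Theorem 6.1 therefore also justifies a stronger *divisibility test*: discard a factor unless it divides one of the polynomials $\Delta^0_{I,J}$ of its level. This costs more than comparing degrees, but it also bounds the number of factors retained.

**Corollary 6.2.** *With the degree test alone, every resultant and discriminant computed in passing from $P_{j+1}$ to $P_j$ has degree at most $B(K_{j+1})^2$.*

*With the divisibility test, Theorem 3.1 still holds, and the degrees of the elements of $P_j$ sum to at most $(6md)^{K_j}$. Step 3 then uses at most*

$$(13md)^{K_{\ell+1}+\dots+K_n}$$

*points of $\mathbb R^n$ for each cell of $\mathbb R^\ell$. For an existential sentence this is $(13md)^{n(n+1)/2}$.*

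*Proof.* The first statement is the usual degree bound for univariate resultants. The bound on the sum of degrees follows from Theorem 6.1. Lazard evaluation does not increase degrees, so each set of samples for $x_j$ has at most $2(6md)^{K_j}+1\le(13md)^{K_j}$ elements. ∎

For a sentence with $\omega$ blocks we have $K_j\le(n+1)^\omega$. So the number of sample points is singly exponential when $\omega$ is fixed.

### 6.4. Could the threshold be much smaller?

It could not be smaller than $d^{K_j}$, and in particular alternations cannot be ignored. This follows from a repeated powering construction in the tradition of [10].

**Example.** Fix a prefix with invariant $K$. Consider conditions $a^{d^K}\le b$, where $a$ and $b$ are affine functions of the free variables, on the set where they take values in $[0,1]$. We claim that the prefix can express, in degree $d$, any disjunction of such conditions if it begins with $\exists$, and any conjunction if it begins with $\forall$. The empty prefix expresses both.

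Let the first block have length $k$, and put $e=d^{K/(k+1)}$, $z_0=a$ and $z_{k+1}=b$. Then

$$a^{d^K}\le b\iff\exists z\in[0,1]^k\ \bigwedge_{i=0}^{k}z_i^{\,e}\le z_{i+1}\iff\forall z\in[0,1]^k\ \bigvee_{i=0}^{k}z_i^{\,e}\le z_{i+1}.$$

Use the version that matches the first block. By induction, the remaining prefix expresses its body. To combine several conditions, give each its own translate of the cube $[0,1]^k$, with the translates disjoint. The resulting case distinction on $z$ is linear and can be moved inside the remaining quantifiers. This proves the claim.

With $\ell=1$ we can thus define the set $\{x_1\in[0,1]:2x_1^{d^K}\le1\}$. Its right endpoint has minimal polynomial $2x_1^{d^K}-1$, which must be retained. Recall that our threshold satisfies $B(K)\le2^{K-1}d^K$.

## 7. Future Work

### 7.1. Further discarding

The sets $G_j$ ignore the Boolean structure of $\phi$. We have not shown that our tests can be combined with the reduced projections for equational constraints in [8, 12]. A natural approach is to impose (4.1) only on the variety of the constraints.

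Our definition also uses complex points. The authors of [9] ask about discarding factors without real zeros. Theorem 5.3 does not show that this can be combined with the degree test, since such a factor may be genuine and have genuine descendants. A real version of that theorem would settle the matter.

### 7.2. Spurious factors in CAD variants

Theorem 5.4 concerns one connected set at a time, so it could serve to justify the single cells built by SMT solvers. Those solvers compute only part of the projection, chosen according to a sample point. They would need a version of Theorem 5.3 local to that point, which we leave open.
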